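# Learning Heterogeneous Zero-Inflated DAGs from a Dimension-Free Number of Samples per Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether additional datasets can replace additional observations in causal structure learning for zero-inflated counts. Each of $K$ datasets contains $n$ observations from its own zero-inflated Poisson network on $p$ variables, and the graphs may be unrelated. Recovering any one graph requires $n$ of order $\log p$. For bounded-degree networks with decaying dependence, we show that the directed edge frequencies across datasets can nevertheless be estimated with $\ell_1$ error $\varepsilon$ at every node from $n=O(\log(1/\varepsilon))$ observations per dataset, whatever the value of $p$. The number of datasets and the running time are polynomial. The estimate yields an approximate common ordering and measures how far the graphs are from having one. For repressive networks, the minimax number of observations per dataset at fixed accuracy is of exact order $\log(2+p^2/K)$. Zero inflation is essential: for ordinary Poisson networks and bounded $n$, orienting an edge shared by all datasets can require $e^{\Omega(p)}$ datasets. We also show that two observations per dataset identify all common orderings, while one does not.

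## 1 Introduction

We consider many zero-inflated count datasets, each generated by a different directed acyclic graph (DAG). In single-cell studies, a dataset corresponds to a subject or condition and an observation to a cell. We therefore call observations *cells*.

Taskin, Choi and Chang (2026) introduced ZIO, which fits dataset-specific zero-inflated Poisson (ZIP) networks under a common variable ordering. Their simulations indicate that accuracy improves with the number of datasets $K$, and their application compares patient groups through the frequency of each directed edge. Their theory fixes $K$ and the dimension $p$ and lets the number of cells $n$ diverge. In that limit every graph can be recovered separately. It remains unknown what a collection of datasets reveals when each is too small to reveal its own graph.

Pooling does not answer this question, since a mixture of ZIP networks is generally not a ZIP network. Averaging separate estimates faces another obstacle. With bounded $n$, each of the $p-1$ candidate parents of a node has some chance of being selected in error, and averaging over datasets does not reduce this bias.

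We construct an estimator whose bias is small even after summation over all candidate parents. It estimates the edge frequencies from a number of cells per dataset that **does not depend on $p$** (Theorem 1). It requires no similarity among the graphs, no faithfulness, and no restriction on the signs of the effects. It also provides an ordering, together with an estimate of how badly the common ordering assumption fails (Corollary 1).

Three further results describe the limits of this phenomenon. Two cells per dataset are necessary and sufficient to identify the common orderings (Theorem 2). For the sign pattern used in the default simulations of Taskin et al., we determine the minimax trade-off between cells and datasets (Theorem 3). Finally, Theorem 1 fails without zero inflation, even though Poisson DAGs are identifiable (Theorem 4). Excess zeros make the direction of an edge visible in its immediate neighborhood. Without them, the evidence for that direction can lie arbitrarily far away in the graph.

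## 2 Preliminaries

### 2.1 Structure learning from many datasets

**Count DAG models.** Park and Raskutti (2015) established identifiability for Poisson DAGs, and Choi, Chapkin and Ni (2020) did so for ZIP networks. Extensions to other zero-inflated families appear in Choi and Ni (2023) and Yu, Drton and Shojaie (2023). Deng, Lee and Aragam (2026) give nonasymptotic guarantees for generalized linear DAGs. Song, Park and Park (2026), following Rolland et al. (2022), identify sinks and parents through finite differences of the log mass function. We use finite differences as well. These results concern a single distribution.

**Multiple DAGs.** Joint estimation under a common ordering has been analyzed mainly for Gaussian models (Wang, Segarra and Uhler, 2020; Chen et al., 2021; Chang and Taskin, 2026). The order-recovery theorem of Chen et al. quantifies the benefit of additional datasets, but it requires $n\gtrsim\log p$ for every $K$. For counts, joint estimators are developed by Taskin et al. (2026) and Sato et al. (2026), without guarantees for bounded $n$.

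**Many small datasets.** Bounded $n$ creates an incidental parameter problem (Neyman and Scott, 1948). Guo et al. (2023) identify a DAG from two observations per environment when all environments share that DAG and its mechanisms vary independently. They also ask how to trade environments against observations. Wang and Honorio (2021), Zhang, Zheng and Honorio (2021), and Xie and Honorio (2022) recover regression supports and undirected graphs from $O(1)$ observations per task when all supports lie in one sparse set. In our setting the union of the graphs may be complete. We borrow the principle of estimating polynomial approximations without bias from work on functional estimation and populations of parameters (Wu and Yang, 2016; Tian, Kong and Valiant, 2017). We know of no earlier dimension-free guarantee on $n$, with polynomial $K$, for DAGs with unrelated edge sets.

### 2.2 Notation

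Graphs have vertex set $[p]$. The *family* of node $j$ consists of $j$ and its parent set $\mathrm{Pa}_j$. The Markov blanket $\mathrm{Mb}_j$ is the union of the families containing $j$, with $j$ removed. A set is *ancestral* if it contains the parents of all its members. We write $\mathrm{dist}(U,V)$ for the smallest distance in the skeleton between a node of $U$ and a node of $V$, which may be infinite.

For an ordering $\sigma$, the set $P_j^\sigma$ contains the nodes preceding $j$. A *common ordering* is topological for every graph under consideration. We abbreviate $P(X_U=x_U)$ to $P(x_U)$. The symbols $c,C$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on the four class parameters introduced below.

## 3 Structure learning with a bounded number of cells

### 3.1 Model specification

A ZIP network has conditional distributions

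$$
P(X_j=y\mid X_{\mathrm{Pa}_j}=x_{\mathrm{Pa}_j})=\eta_j\mathbf 1\{y=0\}+(1-\eta_j)e^{-\lambda_j}\lambda_j^y/y!,
\tag{1}
$$

where

$$
\operatorname{logit}\eta_j=u_j(x)=\delta_j+\sum_i\alpha_{ji}x_i,\qquad \log\lambda_j=v_j(x)=\gamma_j+\sum_i\beta_{ji}x_i .
$$

The edge $i\to j$ is present exactly when $(\alpha_{ji},\beta_{ji})\ne(0,0)$.

The datasets are independent. Dataset $k$ consists of $n$ independent cells from a fixed, unknown network $P^{(k)}$ with graph $G^{(k)}$. Our target is the matrix of edge frequencies

$$
\pi_{ij}=\frac1K\sum_{k=1}^K\mathbf 1\{i\to j\in G^{(k)}\}.
$$

Fix an integer $D\ge2$ and constants $b\in(0,1]$, $\theta\in(0,1)$ and $B\ge1/\theta$. Both assumptions below concern one network at a time.

**Assumption 1 (Bounded networks).** Every node has at most $D$ neighbors in the skeleton and satisfies $\mathbb EX_j\le B$. All parameters lie in $[-B,B]$. Every edge $i\to j$ satisfies $\max(|\alpha_{ji}|,|\beta_{ji}|)\ge b$.

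**Assumption 2 (Decay of dependence).** For all disjoint nonempty $U,V$ with $|U|+|V|\le D+1$, and all values $x_U,x_V$,

$$
|P(x_U,x_V)-P(x_U)P(x_V)|\le B\theta^{\mathrm{dist}(U,V)}.
$$

Any rate $\theta<1$ is allowed, however large $D$ is. Section A5 gives model-specific sufficient conditions. If every conditional probability of zero is at least $\zeta>0$, then Assumption 2 holds on all polytrees. It also holds on all DAGs whose maximum in-degree $d$ satisfies $d(1-\zeta)<1$.

**Theorem 1.** There is a constant $C=C(D,b,B,\theta)$ with the following property. Let $p\ge2$ and $\varepsilon,\omega\in(0,1/2)$, and let $P^{(1)},\dots,P^{(K)}$ be arbitrary ZIP networks satisfying Assumptions 1 and 2. If

$$
n\ge C\log(1/\varepsilon),\qquad K\ge(p/\varepsilon)^C\log(1/\omega),
$$

then Algorithm 1 uses at most $K(p/\varepsilon)^C$ operations and, with probability at least $1-\omega$,

$$
\max_j\sum_i|\widehat\pi_{ij}-\pi_{ij}|\le\varepsilon .
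\tag{2}
$$

All proofs are in Section A of the supplementary material.

To assess an ordering, define

$$
\mathrm{viol}(\sigma)=\max_j\sum_{i\notin P_j^\sigma}\pi_{ij},\qquad \mathrm{viol}^*=\min_\sigma\mathrm{viol}(\sigma).
$$

The sum is the average number of parents of $j$ that $\sigma$ places after $j$. A common ordering exists exactly when $\mathrm{viol}^*=0$.

**Corollary 1.** On the event (2), the outputs of Algorithm 1 satisfy

$$
\mathrm{viol}(\widehat\sigma)\le\mathrm{viol}^*+2\varepsilon,\qquad |\widehat{\mathrm{viol}}-\mathrm{viol}^*|\le\varepsilon .
$$

In particular, if a common ordering exists, then $\widehat\sigma$ respects every edge whose frequency exceeds $2\varepsilon$.

**Remark 1.** The sum over $i$ in (2) is the main difficulty. When edge sets are resampled for each dataset, as in the simulations of Taskin et al., typical frequencies are of order $1/p$. The zero matrix is then accurate entry by entry, yet it says nothing about the ordering. Bound (2) remains informative in that setting.

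### 3.2 Estimation by weighted inclusion–exclusion

The construction has three steps, each carried out within a single dataset. The constants $\kappa$ and $M$, and the integer $m=O(\log(1/\varepsilon))$, are chosen in Section A1.

**Local parent selection.** Lemma 2 supplies a *local learner*. Given a set of bounded size containing $j$ and its Markov blanket, it recovers $\mathrm{Pa}_j$ from $m$ cells with error probability at most $Ce^{-cm}$. It needs no ordering. We cannot find such a set from so few cells, but we can reproduce the learner's output in expectation.

**Weights.** Let $\mathcal W_j$ be the collection of sets $W\ni j$ with $2\le|W|\le D+1$. Define

$$
\chi(W)=\prod_{\{U,V\}}\ \frac1{(L+1)^{|W|}}\sum_{x\in\{0,\dots,L\}^W}\{P(x_W)-P(x_U)P(x_V)\}^2\in[0,1],
\tag{3}
$$

where the product runs over partitions of $W$ into two nonempty parts. Algorithm 1 uses $L=2$. The weight of $W$ is

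$$
a_W=\psi(\chi(W)),\qquad \psi(t)=\Pr\{\mathrm{Binomial}(m,t)\ge m\kappa/2\}.
$$

These weights have unbiased estimators. For two cells $X,X'$, the statistic

$$
\mathbf 1\{X_U=x_U\}\big(\mathbf 1\{X_V=x_V\}-\mathbf 1\{X'_V=x_V\}\big)
$$

is unbiased for the difference in (3). Using separate cells for each factor gives an unbiased estimator $\widehat\chi\in[-1,1]$ of $\chi(W)$ from at most $2^{D+2}$ cells. With $m$ independent copies of it, set

$$
\widehat a_W=\sum_{I\subseteq[m]:\,|I|\ge m\kappa/2}\ \prod_{r\in I}\widehat\chi_r\prod_{r\notin I}(1-\widehat\chi_r).
\tag{4}
$$

Then $\mathbb E\widehat a_W=a_W$ and $|\widehat a_W|\le3^m$. The estimated weights can be negative, which allows chance associations to cancel across datasets.

**Inclusion–exclusion.** Compute (4) on $M$ disjoint blocks of cells, obtaining $\widehat a_W^{(1)},\dots,\widehat a_W^{(M)}$. For $\mathcal S\subseteq\mathcal W_j$ with $|\mathcal S|\le M$, run the local learner on $\{j\}\cup\bigcup_{W\in\mathcal S}W$, using one further block of $m$ cells. Let $\widehat g_j(\mathcal S)\in\{0,1\}^p$ be the indicator vector of its output. Listing each $\mathcal T\subseteq\mathcal W_j$ as $W_1,\dots,W_{|\mathcal T|}$ in a fixed order, put

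$$
T_j=\sum_{\mathcal T\subseteq\mathcal W_j:\,|\mathcal T|\le M}\Big(\prod_{r=1}^{|\mathcal T|}\widehat a^{(r)}_{W_r}\Big)\sum_{\mathcal S\subseteq\mathcal T}(-1)^{|\mathcal T\setminus\mathcal S|}\,\widehat g_j(\mathcal S).
\tag{5}
$$

> **Algorithm 1: Edge frequencies and ordering**
>
> **Input:** $K$ datasets, each with at least $(2^{D+2}M+1)m$ cells.
>
> 1. Compute $T_j^{(k)}$ from (5) for every node $j$ and dataset $k$.
> 2. Set $\widehat\pi_{ij}=K^{-1}\sum_k(T_j^{(k)})_i$ and $R=[p]$.
> 3. While $R\ne\emptyset$, choose $j\in R$ minimizing $\sum_{i\in R}\widehat\pi_{ij}$. Record this minimum, append $j$ to $\widehat\sigma$, and remove $j$ from $R$.
>
> **Output:** $\widehat\pi$, $\widehat\sigma$, and the largest recorded value $\widehat{\mathrm{viol}}$.

Step 3 is a weighted, directed version of the peeling rule of Matula and Beck (1983).

### 3.3 Identification from two cells

For two cells $X,X'$ from the same dataset and $j\notin S$, define

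$$
Z(j,S)=\mathbf 1\{X_h=X'_h=1\text{ for all }h\in S\}\,\big(2\cdot\mathbf 1\{X_j=X_j'=2\}-3\cdot\mathbf 1\{X_j=1,X'_j=3\}\big).
$$

**Theorem 2.**

(a) Draw a network from an arbitrary distribution on ZIP networks, and then draw two independent cells from it. An ordering $\sigma$ is almost surely topological for the network if and only if $\mathbb EZ(j,P_j^\sigma)=0$ for every $j$.

(b) Already for $p=2$, two distributions on networks can have the same one-cell law and disjoint, nonempty sets of common orderings.

(c) Suppose that $P^{(1)},\dots,P^{(K)}$ satisfy Assumption 1. Suppose also that the union of their graphs is acyclic, has maximum degree at most $D$, and has $\pi_{ij}\ge\pi_{\min}$ on each edge. Then, for $\omega\in(0,1/2)$, two cells from each of $K\ge C\pi_{\min}^{-2}\log(p/\omega)$ datasets suffice to find an exact common ordering with probability at least $1-\omega$, using $Kp^{O(D^2)}$ operations.

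No part of Theorem 2 requires Assumption 2.

## 4 Optimality and the role of zero inflation

### 4.1 The trade-off between cells and datasets

Let $\mathcal R$ be the class of *repressive* networks. These satisfy Assumptions 1 and 2 and have $\alpha_{ji}\ge b$ and $\beta_{ji}\le0$ on every edge. Define the minimax risk and the required number of cells by

$$
\mathfrak R(n,K)=\inf_{\widehat\pi}\ \sup_{P^{(1)},\dots,P^{(K)}\in\mathcal R}\ \max_j\ \mathbb E\sum_i|\widehat\pi_{ij}-\pi_{ij}|,\qquad n_\varepsilon^*=\min\{n\ge1:\mathfrak R(n,K)\le\varepsilon\}.
$$

**Theorem 3.** Fix $\varepsilon\in(0,1/8)$. For all $p\ge3$ and $K\ge1$,

$$
c\log(2+p^2/K)\ \le\ n_\varepsilon^*\ \le\ C_\varepsilon\log(2+p^2/K),
$$

where $C_\varepsilon$ may also depend on $\varepsilon$. The upper bound is attained with $O_\varepsilon(nKp^2)$ operations. The lower bound holds even when a common ordering exists and is known.

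A single repressive graph thus requires order $\log p$ cells. Having $p^{1.99}$ datasets reduces this requirement by at most a constant factor, whereas $p^2$ datasets remove its dependence on the dimension.

### 4.2 Networks without zero inflation

A Poisson network is model (1) with $\eta_j\equiv0$. Consider those consisting of two disjoint directed paths and isolated nodes, with all intercepts equal to $0$ and all edge coefficients equal to $-1$.

**Theorem 4.** Let $p\ge8$. Suppose that every dataset comes from such a Poisson network, and that either all $K$ graphs contain $1\to2$ or all contain $2\to1$. Every test between these alternatives has worst-case error probability at least

$$
\frac12-K\exp\{-(\lfloor p/4\rfloor-1)e^{-2n}\}.
$$

Bounded $n$ therefore requires $K=e^{\Omega(p)}$, and $n\le\frac14\log p$ requires $K=e^{\Omega(\sqrt p)}$. These networks satisfy the Poisson versions of Assumptions 1 and 2, by Section A5. If any fixed zero-inflation probability in $(0,1)$ is added to the same networks, Theorem 1 orients the edge with bounded $n$ and polynomial $K$.

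## 5 Limitations

**Constants.** The separation constant of the local learner comes from compactness, and the exponent in Theorem 1 is large. Algorithm 1 establishes polynomial learnability and is not proposed as a practical replacement for ZIO. Our results make no claim about ZIO's hill-climbing algorithm.

**Scope of the upper bounds.** We do not know whether Assumption 2 can be removed from Theorem 1. The sharp trade-off is proved only for repressive networks, although its lower bound also applies to the general class.

**Scope of the Poisson lower bound.** Like Theorem 1, Theorem 4 does not assume a common ordering. It does not determine the difficulty of Poisson structure learning when one is known to exist.

## References

- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 36.
- Chang, H. and Taskin, F. (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.
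- Chen, X., Sun, H., Ellington, C., Xing, E. and Song, L. (2021). Multi-task learning of order-consistent causal graphs. *NeurIPS*.
- Choi, J., Chapkin, R. and Ni, Y. (2020). Bayesian causal structural learning with zero-inflated Poisson Bayesian networks. *NeurIPS*.
- Choi, J. and Ni, Y. (2023). Model-based causal discovery for zero-inflated count data. *JMLR*, 24.
- Deng, C., Lee, I. and Aragam, B. (2026). Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. arXiv:2611.11667.
- Guo, S., Tóth, V., Schölkopf, B. and Huszár, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*.
- Hardy, G. H. (1910). *Orders of Infinity*. Cambridge University Press.
- Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics*, 9.
- Matula, D. and Beck, L. (1983). Smallest-last ordering and clustering and graph coloring algorithms. *JACM*, 30.
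- Neyman, J. and Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16.
- Park, G. and Raskutti, G. (2015). Learning large-scale Poisson DAG models based on overdispersion scoring. *NeurIPS*.
- Rolland, P. et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. *ICML*.
- Sato, N., Scutari, M., Kawano, S., Yamaguchi, R. and Imoto, S. (2026). Scalable joint learning of shared and state-specific directed networks from multi-state count data. arXiv:2612.10244.
- Song, E., Park, H. and Park, G. (2026). Discrete score matching enables causal discovery from count data. arXiv:2609.39326.
- Taskin, F., Choi, J. and Chang, H. (2026). ZIO: Order-based structure learning for zero-inflated count data under data heterogeneity. arXiv:2611.11448.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
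- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van den Berg, J. and Maes, C. (1994). Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22.
- Wang, Y., Segarra, S. and Uhler, C. (2020). High-dimensional joint estimation of multiple directed Gaussian graphical models. *Electronic Journal of Statistics*, 14.
- Wang, Z. and Honorio, J. (2021). The sample complexity of meta sparse regression. *AISTATS*.
- Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS*, 9.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.
- Xie, H. and Honorio, J. (2022). Meta learning for high-dimensional Ising model selection using $\ell_1$-regularized logistic regression. arXiv:2208.09539.
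- Yu, S., Drton, M. and Shojaie, A. (2023). Directed graphical models and causal discovery for zero-inflated data. *CLeaR*.
- Zhang, Q., Zheng, Y. and Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. *ICML*.

# Supplementary material

## A Proofs

We repeatedly use the following form of (1):

$$
\log\Big(P(x)\prod_hx_h!\Big)=\sum_h\big\{x_hv_h-\log(1+e^{u_h})-e^{v_h}\big\}+\sum_{h:\,x_h=0}\log\big(1+\exp(u_h+e^{v_h})\big).
\tag{A1}
$$

### A1 Proofs of Theorem 1 and Corollary 1

**Lemma 1 (Local probabilities).** Under Assumption 1, for all integers $s,L$ there is $c_{s,L}>0$, independent of $p$, such that $P(x_S)\ge c_{s,L}$ whenever $|S|\le s$ and $x_S\in\{0,\dots,L\}^S$.

*Proof.* At most $s(D+1)$ families meet $S$, and their union $N$ has at most $s'=s(D+1)^2$ nodes. Put $L'=\max(L,\lceil2Bs'\rceil)$. By Markov's inequality, the event $E=\{\max_{h\in N}X_h\le L'\}$ has probability at least $1/2$.

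For $z\in E$, replace $z_S$ by $x_S$. This changes at most $s(D+1)$ factors of the joint mass function. Each old factor is at most one. Each new factor is bounded below by a positive constant, because its parameters are bounded and its arguments are at most $L'$. The replacement map is at most $(L'+1)^s$ to one. Summing over $z\in E$ proves the claim. ∎

**Lemma 2 (Local learner).** Fix $s$ and suppose that Assumption 1 holds. There is a procedure that receives $j$, a set $S\ni j$ with $|S|\le s$, and $m$ cells, and always returns at most $D$ nodes of $S\setminus\{j\}$. If $\mathrm{Mb}_j\subseteq S$, it returns $\mathrm{Pa}_j$ with probability at least $1-C_se^{-c_sm}$. It uses $O_s(m)$ operations.

*Proof.* **Step 1: a local formula.** Suppose that $\mathrm{Mb}_j\subseteq S$, and fix $i\in S\setminus\{j\}$. Let $f(x,y)$ be the probability that $X_i=x$, $X_j=y$, and all other coordinates in $S$ equal one. For integers $x\ge1$ and $y\ge0$, put

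$$
I(x,y)=\log\frac{f(x+1,y+1)f(x,y)}{f(x+1,y)f(x,y+1)}.
$$

The ratio $f(x,y+1)/f(x,y)$ is a ratio of conditional probabilities of $X_j$ given a superset of its blanket. We may therefore compute $I$ from the full joint distribution, with every coordinate other than $i,j$ set to one. Only coordinate $j$ can then be zero, so (A1) gives

$$
I(x,y)=H(x,y)-\mathbf 1\{y=0\}\{J(x+1)-J(x)\},
\tag{A2}
$$

where

$$
H(x,y)=\beta_{ij}+\beta_{ji}-\sum_{h:\ i\to h\leftarrow j}\Delta_x\Delta_y\{\log(1+e^{u_h})+e^{v_h}\},
$$

$$
J(x)=\log\big\{1+\exp\big(\delta'+\alpha_{ji}x+e^{\gamma'+\beta_{ji}x}\big)\big\}.
$$

Here $\Delta_x,\Delta_y$ are forward differences, and $u_h,v_h$ are affine in $(x,y)$. Their intercepts, like $\delta'$ and $\gamma'$, absorb the coordinates fixed at one.

Pad the sum in $H$ to exactly $D$ terms by adding terms with zero parameters. The right side of (A2) is then a continuous function of a parameter vector $\vartheta$ in a cube $[-(D+1)B,(D+1)B]^{6D+5}$. Let $\Theta_1$ be the subset of this cube on which $\max(|\alpha_{ji}|,|\beta_{ji}|)\ge b$. Let $\Theta_0$ be the subset on which $\alpha_{ji}=\beta_{ji}=0$. Both are compact. The true vector lies in $\Theta_1$ if $i\to j$, and in $\Theta_0$ otherwise.

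**Step 2: common children cannot imitate the zero term.** Suppose that $\vartheta\in\Theta_1$ and $\vartheta'\in\Theta_0$ give the same values of $I$ on $\{1,2\}\times\mathbb N_0$. For $x\in\{1,2\}$, the function

$$
y\mapsto H_\vartheta(x,y)-H_{\vartheta'}(x,y)
$$

is real analytic on $\mathbb R$ and vanishes at every positive integer.

We use the following classical fact. A real function on a half-line, built from the identity and real constants by finitely many arithmetic operations, exponentials and logarithms, is eventually positive, eventually negative, or eventually zero (Hardy, 1910). This also follows from the o-minimality of the real exponential field (Wilkie, 1996). Our function is therefore eventually zero. By analyticity it vanishes everywhere, including at $y=0$.

Since $J_{\vartheta'}$ is constant, (A2) at $y=0$ now gives $J_\vartheta(1)=J_\vartheta(2)=J_\vartheta(3)$. Thus $\alpha_{ji}x+e^{\gamma'+\beta_{ji}x}$ takes the same value at three points. This function is strictly convex unless $\beta_{ji}=0$. Hence $\beta_{ji}=0$, and then $\alpha_{ji}=0$, contradicting $\vartheta\in\Theta_1$.

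**Step 3: uniform separation.** The pairs $(\vartheta,\vartheta')$ whose arrays differ somewhere on $\{1,2\}\times\{0,\dots,r\}$ form an open subset of $\Theta_1\times\Theta_0$. These subsets increase with $r$ and cover the product by Step 2. By compactness, one value $r_0$ suffices. The arrays restricted to $\{1,2\}\times\{0,\dots,r_0\}$ therefore form disjoint compact sets $\mathcal I_1$ and $\mathcal I_0$. Their sup-norm distance $\rho>0$ depends only on $D,b,B$.

Fix a finite $\rho/8$-net of $\mathcal I_1$. Estimate the restricted array using empirical frequencies, and select $i$ if the estimate is within $\rho/2$ of the net. Return the empty set if a required frequency is zero or if more than $D$ nodes are selected. The answer is correct whenever all arrays are estimated within $\rho/4$. Only boundedly many probabilities are involved, and Lemma 1 bounds them below. Hoeffding's inequality completes the proof. ∎

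**Lemma 3 (Families are dependent across every partition).** Under Assumption 1, with $L=2$ in (3), there is a constant $\kappa\in(0,1]$ such that $\chi(W)\ge\kappa$ for every family $W$ with at least two nodes.

*Proof.* Let $W$ be the family of $h$. Take a partition $\{U,V\}$ with $h\in U$, and choose $i\in V$. For $y\in\{0,1,2\}$ and $t\in\{0,1\}$, let $A_{yt}$ be the probability that $X_h=y$, $X_i=t$, and the other coordinates in $W$ are zero. With $u(t)=\delta_h+\alpha_{hi}t$ and $\lambda(t)=e^{\gamma_h+\beta_{hi}t}$, we have

$$
\frac{A_{2t}}{A_{1t}}=\frac{\lambda(t)}2,\qquad \frac{A_{0t}}{A_{1t}}=\frac{1+e^{u(t)+\lambda(t)}}{\lambda(t)}.
$$

These two ratios determine $(u(t),\lambda(t))$, so at least one differs between $t=0$ and $t=1$. Compactness of the parameter range bounds the larger difference below. By Lemma 1, some $2\times2$ minor of $A$ then has absolute value at least $c$.

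The corresponding matrix of products $P(x_U)P(x_V)$ has rank one. On matrices with entries in $[0,1]$, a $2\times2$ minor is $4$-Lipschitz in the sup norm. Some difference in (3) is therefore at least $c/4$ in absolute value. This holds for each of the fewer than $2^D$ partitions. ∎

**Lemma 4 (Summable weights).** Suppose that Assumptions 1 and 2 hold, and fix $L$ and $\kappa\in(0,1]$. Call $W\in\mathcal W_j$ *heavy* if $\chi(W)>\kappa/16$, and *light* otherwise. There are constants $M,m_0,c$, which may depend on $\kappa$, such that for all $m\ge m_0$:

1. at most $M$ sets in $\mathcal W_j$ are heavy;
2. $a_W\ge1-e^{-cm}$ whenever $\chi(W)\ge\kappa$;
3. $\sum_{W\text{ light}}a_W\le Me^{-cm}$.

*Proof.* Let $r=\max_{h\in W}\mathrm{dist}(j,h)$. If $r=\infty$, then $\chi(W)=0$. Otherwise, sort the nodes of $W$ by their distance from $j$. Two consecutive distances differ by at least $r/D$. Splitting there gives a partition with $\mathrm{dist}(U,V)\ge r/D$, so $\chi(W)\le B^2\theta^{2r/D}$.

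At most $(D+1)^{rD}$ sets in $\mathcal W_j$ have a given finite value of $r$. Choose an integer $q$ with $(D+1)^D\theta^{2q/D}\le1/2$. Then

$$
\sum_{W\in\mathcal W_j}\chi(W)^q\le B^{2q}\sum_{r\ge1}2^{-r}=B^{2q}.
\tag{A3}
$$

This proves part 1 with $M=\lceil(16B^2/\kappa)^q\rceil$. Part 2 follows from the Chernoff bound $1-\psi(t)\le e^{-m\kappa/8}$ for $t\ge\kappa$.

For part 3, take $m\ge2q/\kappa$, so that $\ell=\lceil m\kappa/2\rceil\ge q$. For $t\le\kappa/16$,

$$
\psi(t)\le\binom m\ell t^\ell\le(8t/\kappa)^\ell\le2^{-\ell}(16t/\kappa)^q .
$$

Summing over the light sets and applying (A3) gives the bound $M2^{-\ell}$. ∎

**Proof of Theorem 1.** Take $\kappa$ from Lemma 3 and $M$ from Lemma 4. Use the learner of Lemma 2 with $s=MD+1$.

*Bias.* Fix a dataset and a node $j$. Write

$$
g=\mathbb E\widehat g_j,\qquad a_{\mathcal T}=\prod_{W\in\mathcal T}a_W,\qquad \partial g(\mathcal T)=\sum_{\mathcal S\subseteq\mathcal T}(-1)^{|\mathcal T\setminus\mathcal S|}g(\mathcal S).
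$$

The blocks of cells in (5) are independent, so

$$
\mathbb ET_j=\sum_{|\mathcal T|\le M}a_{\mathcal T}\,\partial g(\mathcal T).
$$

Let $\mathcal H$ be the collection of heavy sets. Since $|\mathcal H|\le M$, every subset of $\mathcal H$ occurs in this sum. Interchanging the order of summation gives

$$
\sum_{\mathcal T\subseteq\mathcal H}a_{\mathcal T}\,\partial g(\mathcal T)=\sum_{\mathcal S\subseteq\mathcal H}g(\mathcal S)\prod_{W\in\mathcal S}a_W\prod_{W\in\mathcal H\setminus\mathcal S}(1-a_W).
\tag{A4}
$$

The right side is the mean of $g(\mathcal S)$ when each heavy set $W$ enters $\mathcal S$ independently with probability $a_W$.

At most $D+1$ families of size at least two contain $j$. By Lemmas 3 and 4, all of them enter $\mathcal S$ with probability at least $1-(D+1)e^{-cm}$. Their union contains $\mathrm{Mb}_j$. Lemma 2 and the bound $\|g(\mathcal S)\|_1\le D$ show that (A4) is within $Ce^{-cm}$ of $\mathbf 1_{\mathrm{Pa}_j}$ in $\ell_1$.

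Each remaining $\mathcal T$ contains a light set. Since $\|\partial g(\mathcal T)\|_1\le D2^{|\mathcal T|}$, their total contribution has $\ell_1$ norm at most

$$
D\prod_{W\in\mathcal H}(1+2a_W)\Big\{\prod_{W\text{ light}}(1+2a_W)-1\Big\}\le D3^M\{\exp(2Me^{-cm})-1\}\le Ce^{-cm}.
$$

Consequently,

$$
\|\mathbb ET_j-\mathbf 1_{\mathrm{Pa}_j}\|_1\le Ce^{-cm},
\tag{A5}
$$

with constants independent of $p$. Choose $m\ge m_0$ of order $\log(1/\varepsilon)$ so that the right side is at most $\varepsilon/2$. The algorithm then uses $O(\log(1/\varepsilon))$ cells per dataset.

*Fluctuation.* We have $|\mathcal W_j|\le p^D-1$, so the outer sum in (5) has at most $p^{DM}$ terms. Every coordinate of $T_j$ is therefore bounded in absolute value by

$$
\Lambda=(2\cdot3^mp^D)^M\le(p/\varepsilon)^C.
$$

The datasets are independent. By Hoeffding's inequality and a union bound, all entries of $\widehat\pi-\mathbb E\widehat\pi$ are at most $\varepsilon/(2p)$ in absolute value with probability at least $1-\omega$, provided that

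$$
K\ge8p^2\Lambda^2\varepsilon^{-2}\log(2p^2/\omega).
$$

This condition follows from the hypothesis when $C$ is large enough. Together with (A5), it gives (2). Direct evaluation of (4) and (5) takes $(p/\varepsilon)^{O(1)}$ operations per dataset. ∎

**Proof of Corollary 1.** Let $\sigma^*$ minimize $\mathrm{viol}$. For any remaining set $R$, its first member $j^*$ in $\sigma^*$ satisfies $\sum_{i\in R}\pi_{ij^*}\le\mathrm{viol}^*$. By (2), every recorded minimum is at most $\mathrm{viol}^*+\varepsilon$. Applying (2) to the selected nodes gives

$$
\mathrm{viol}^*\le\mathrm{viol}(\widehat\sigma)\le\widehat{\mathrm{viol}}+\varepsilon\le\mathrm{viol}^*+2\varepsilon .\qquad∎
$$

### A2 Proof of Theorem 2

Fix one network, an ancestral set $A$, and $j\in A$. The marginal law of $X_A$ is the ZIP network on the induced graph. Let $S\subseteq A\setminus\{j\}$ contain the blanket of $j$ in that graph, and put $f_y=P(X_j=y,\ X_h=1\text{ for all }h\in S)$. By (A1),

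$$
\frac{3!\,f_1f_3}{(2!\,f_2)^2}=e^{-\Gamma},\qquad \Gamma=\sum_{h\in A:\,j\to h}\{\phi_h(1)-2\phi_h(2)+\phi_h(3)\}.
$$

Here $\phi_h(y)=\log(1+e^{u_h})+e^{v_h}$, evaluated at $x_j=y$ with all other coordinates equal to one. For this network, therefore,

$$
\mathbb EZ(j,S)=2f_2^2-3f_1f_3=2f_2^2(1-e^{-\Gamma}).
\tag{A6}
$$

Each $\phi_h$ is strictly convex, since $(\alpha_{hj},\beta_{hj})\ne(0,0)$. Hence (A6) is nonnegative, and it vanishes exactly when $j$ has no child in $A$. In particular, contributions from different networks cannot cancel.

**(a)** Let $A_t=\{\sigma_1,\dots,\sigma_t\}$, and suppose that $A_t$ is almost surely ancestral. By (A6), $\mathbb EZ(\sigma_t,A_{t-1})=0$ if and only if $\sigma_t$ almost surely has no child in $A_t$. This is equivalent to $A_{t-1}$ being almost surely ancestral. Downward induction from $A_p=[p]$ proves the claim.

**(b)** Set all intercepts and all $\beta$ coefficients to zero. Use the edge $1\to2$, with $\alpha_{21}=1$ or $\alpha_{21}=-1$ with equal probability. The logistic function at $x$ and at $-x$ has average $1/2$. A single cell therefore has two independent ZIP coordinates, each with $\eta=1/2$ and $\lambda=1$. The same construction with the edge $2\to1$ gives the same law.

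**(c)** Let $\widehat z(j,S)$ be the average of $Z(j,S)$ over the datasets, and let $z(j,S)$ be its expectation. For a set $A$ that is ancestral in the union graph and $j\in A$, define

$$
\Phi(j,A)=\min_{S\subseteq A\setminus\{j\},\ |S|\le D}\ \ \max_{S\subseteq S'\subseteq A\setminus\{j\},\ |S'|\le D+D^2}z(j,S').
$$

Suppose that $j$ has no child in $A$ in the union graph. Taking $S$ to be its parent set in that graph makes every term in the maximum zero. Thus $\Phi(j,A)\le0$.

Suppose instead that $j$ has a child in $A$. Given $S$, form $S'$ by adding all nodes of $A\setminus\{j\}$ within distance two of $j$ in the union graph. There are at most $D^2$ such nodes, and (A6) then applies to every dataset. In a fraction at least $\pi_{\min}$ of the datasets, $j$ has a child in $A$. For these datasets, $\Gamma\ge c$ by compactness and $f_2\ge c$ by Lemma 1. Hence $\Phi(j,A)\ge c_1\pi_{\min}$ for a constant $c_1>0$.

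There are at most $p^{D^2+D+1}$ pairs $(j,S')$. For the stated $K$, Hoeffding's inequality gives $|\widehat z-z|\le c_1\pi_{\min}/3$ for all of them with probability at least $1-\omega$. Start with $A=[p]$. Repeatedly remove a minimizer of the empirical version of $\Phi(\cdot,A)$ and put it in the last free position. On the preceding event, each removed node is a sink of the remaining union graph. Thus $A$ stays ancestral, and the resulting ordering is common. ∎

### A3 Proof of Theorem 3

**Lemma 5 (Pairwise orientation).** For a network in $\mathcal R$ and $i\ne j$, let $f(x,y)=P(X_i=x,X_j=y)$ and

$$
s(x)=\log\frac{f(x,0)f(x,2)}{f(x,1)^2}.
$$

There is a constant $C_0$ such that $|s(x)-\alpha_{ji}x|\le C_0$ for all integers $x\ge1$.

*Proof.* In a repressive network, $\eta_h\ge\eta_0=(1+e^B)^{-1}$ and $\lambda_h\le e^B$. Both $1-\eta_h$ and $\lambda_h$ are nonincreasing in every parent. Increasing parent values can therefore multiply a factor (1) by at most $C_1=\max\{\eta_0^{-1},\exp(e^B)\}$.

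Let $\bar p_i$ and $\bar p_j$ be the factors of $i$ and $j$, evaluated at $x_i=x$ and $x_j=y$ with all other coordinates zero. With these two coordinates fixed, the product of the remaining $p-2$ factors is a probability distribution on the other coordinates. Under it, the other parents of $i$ and $j$ are all zero with probability at least $\eta_0^{2D}$. Hence

$$
\eta_0^{2D}\,\bar p_i\bar p_j\le f(x,y)\le C_1^2\,\bar p_i\bar p_j .
$$

Uniformly over $x\ge1$ and $y\in\{0,1,2\}$,

$$
\log\bar p_i=x(\gamma_i+\beta_{ij}y)-\log x!+O(1),\qquad \log\bar p_j=\beta_{ji}xy-\alpha_{ji}x\mathbf 1\{y>0\}+O(1).
$$

The second difference in $y$ removes the affine terms and leaves $\alpha_{ji}x+O(1)$. ∎

**Upper bound.** Take $L=\lceil(2C_0+B+2)/b\rceil$. By Lemma 5, $s(L)\ge C_0+B+2$ if $i\to j$, and $s(L)\le C_0$ otherwise. Using $n_0$ cells, let $\widehat g_{ij}$ indicate that the empirical value of $s(L)$ is defined and exceeds $C_0+1$. By Lemma 1 and Hoeffding's inequality, $\widehat g_{ij}$ differs from $\mathbf 1\{i\to j\}$ with probability at most $Ce^{-cn_0}$.

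If $i\to j$, then also $s(L)-s(1)\ge2$. So, for some $y\in\{0,2\}$,

$$
\frac{f(L,y)f(1,1)}{f(L,1)f(1,y)}\ge e.
$$

Lemma 1 and the minor argument in Lemma 3 give $\chi(\{i,j\})\ge\kappa$ for a constant $\kappa>0$, when this $L$ is used in (3).

Apply Lemma 4 with these values of $L$ and $\kappa$. Let $\widehat\pi_{ij}$ be the average over datasets of $\widehat a_{\{i,j\}}\widehat g_{ij}$, with the two factors computed on disjoint cells. Since $\sum_ia_{\{i,j\}}\le2M$, the $\ell_1$ bias at node $j$ is at most $C(e^{-cm}+e^{-cn_0})$. Since $|\widehat a_{\{i,j\}}|\le3^m$ and $\widehat g_{ij}$ is binary,

$$
\operatorname{Var}(\widehat\pi_{ij})\le9^m(\pi_{ij}+Ce^{-cn_0})/K .
$$

Using $\sum_i\sqrt{\pi_{ij}}\le\sqrt{Dp}$, we obtain

$$
\mathbb E\sum_i|\widehat\pi_{ij}-\pi_{ij}|\le C(e^{-cm}+e^{-cn_0})+3^m\sqrt{Dp/K}+C3^me^{-cn_0/2}\,p/\sqrt K .
$$

Fix $m$ sufficiently large in terms of $\varepsilon$. If $K\ge C'_\varepsilon p$ for a large enough $C'_\varepsilon$, the right side is at most $\varepsilon$ once $n_0\ge C_\varepsilon\log(2+p^2/K)$.

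If $K<C'_\varepsilon p$, then $\log(2+p^2/K)\ge c_\varepsilon\log p$. In this case, average the unweighted tests $\widehat g_{ij}$. The risk is at most $Cpe^{-cn_0}$, which gives the same bound on the number of cells. Both estimators use $O_\varepsilon(nKp^2)$ operations.

**Lower bound.** We use Assouad's argument (see Tsybakov, 2009). Let $P_0$ be the empty network with zero intercepts. For $i<p$, obtain $P_i$ by adding the edge $i\to p$ with $\alpha_{pi}=b$ and $\beta_{pi}=0$. All these networks belong to $\mathcal R$ and share the ordering $(1,\dots,p)$. The added edge does not increase the conditional probability of any positive value, and $P_0(X_p=0)\ge1/2$. Thus $P_i\le2P_0$ pointwise.

Put $N=\lfloor(p-1)/2\rfloor\ge p/4$. For $t\in\{0,1\}^N$, let $w^t$ have entries $1/(2N)$ at the indices $2r-t_r$, $r\in[N]$, and zeros elsewhere. Independently for each dataset, choose $P_0$ with probability $1/2$ and $P_i$ with probability $w_i^t$. One dataset then has law

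$$
Q_t=\tfrac12P_0^{\otimes n}+\sum_iw_i^tP_i^{\otimes n}.
$$

If $t$ and $t'$ differ in one coordinate, then $|Q_t-Q_{t'}|\le2^nP_0^{\otimes n}/(2N)$, while $Q_{t'}\ge P_0^{\otimes n}/2$. Their chi-squared divergence, and hence their Kullback–Leibler divergence, is at most $4^n/(2N^2)$. Pinsker's inequality gives

$$
\mathrm{TV}(Q_t^{\otimes K},Q_{t'}^{\otimes K})\le2^n\sqrt K/(2N).
$$

Suppose that $2^n\sqrt K\le N$, so that this distance is at most $1/2$. On the coordinate pair $\{2r-1,2r\}$, the $\ell_1$ losses of any estimate under the two values of $t_r$ sum to at least $1/N$. For uniformly random $t$, this pair therefore contributes at least $1/(4N)$ to the expected loss. Summing over $r$ gives $\mathbb E\|\widehat\pi_{\cdot p}-w^t\|_1\ge1/4$ for every estimator.

If also $K\ge32N$, then

$$
\mathbb E\|\pi_{\cdot p}-w^t\|_1\le\sqrt{N/(2K)}\le1/8 .
$$

The two conditions together imply $\mathfrak R(n,K)\ge1/8$.

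For general $K$, let $K'$ be its smallest multiple that is at least $32N$, so that $K'\le\max(K,64N)$. Splitting $K'$ datasets into groups of size $K$ and averaging the estimates shows that $\mathfrak R(n,K')\le\mathfrak R(n,K)$. Hence

$$
n_\varepsilon^*>\tfrac12\log_2(N^2/K')\ge\tfrac12\min\{\log_2(N^2/K),\ \log_2(N/64)\}.
$$

For $K\le p^2$, the last expression is at least $\frac14\log_2(p^2/K)-C$. Together with $n_\varepsilon^*\ge1$, this proves the lower bound for all $K$. ∎

### A4 Proof of Theorem 4

The proof combines the reversibility underlying the auto-Poisson model (Besag, 1974) with path switching in the manner of Karlin and McGregor (1959).

**Reversibility.** Along a directed path, the transition kernel is $Q(x,y)=\exp(-e^{-x})e^{-xy}/y!$. It is reversible with respect to the probability mass function $\mu(x)\propto\exp(e^{-x})/x!$, because

$$
\mu(x)Q(x,y)\propto\frac{e^{-xy}}{x!\,y!}.
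$$

A root has law $\nu=\mathrm{Poisson}(1)$. Put $\varphi=\nu/\mu$. From now on, $Q$, $\mu$ and $\varphi$ denote their $n$-fold products, acting on the vector of a node's values in the $n$ cells.

**Two priors.** Let $\ell=\lfloor p/4\rfloor-1$ and $T=2\ell+2$. Arrange $2T$ nodes in $T$ fixed layers of size two, with layer $\ell+1$ equal to $\{1,3\}$ and layer $\ell+2$ equal to $\{2,4\}$. Leave the remaining nodes isolated.

Form a red path and a blue path, each using one node from every layer. Nodes $1$ and $2$ are red. In each of the other $2\ell$ layers, assign the two colors uniformly at random, independently across layers and datasets. Under the first prior, the red path is directed from layer $1$ to layer $T$, and the blue path in the opposite direction. Under the second prior, both directions are reversed. The priors thus always contain $1\to2$ and $2\to1$, respectively.

For one dataset, let $y_t,z_t\in\mathbb N_0^n$ be the red and blue values in layer $t$, and define

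$$
F(y,z)=4^{-\ell}\mu(y_1)\mu(z_1)\prod_{t<T}Q(y_t,y_{t+1})Q(z_t,z_{t+1}).
$$

By reversibility, the joint masses of the coloring and the path values under the two priors are

$$
F(y,z)\varphi(y_1)\varphi(z_T)\qquad\text{and}\qquad F(y,z)\varphi(z_1)\varphi(y_T).
\tag{A7}
$$

**Switching.** Let $E$ be the event that $y_t=z_t$ for some $t\le\ell$ and also for some $t\ge\ell+3$. On $E$, let $t_-$ be the largest coincidence index at most $\ell$, and let $t_+$ be the smallest one at least $\ell+3$. Exchange the two colors in all layers $t\le t_-$ and $t\ge t_+$, leaving the values at every node unchanged.

This map is an involution of $E$ and preserves the observed data. It preserves $F$, because the paths have equal values at the two switching layers. It also exchanges $y_1$ with $z_1$ and $y_T$ with $z_T$, so it exchanges the two masses in (A7). Consequently, $E$ contributes the same measure to the law of the observed data under both priors. The total variation distance between these laws is at most $\Pr(E^c)$.

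Generate each count by applying its conditional quantile function to an independent uniform variable. Every rate is at most one, so a uniform variable below $e^{-1}$ forces a zero. Independently across layers, all $2n$ counts in a layer are forced to zero with probability $e^{-2n}$. Therefore

$$
\Pr(E^c)\le2(1-e^{-2n})^\ell\le2\exp(-\ell e^{-2n}).
$$

For $K$ datasets, the total variation distance is at most $2K\exp(-\ell e^{-2n})$. The average error of any test under the two priors is at least $(1-\mathrm{TV})/2$, and its worst-case error is no smaller. ∎

### A5 Sufficient conditions for Assumption 2

A *trek* between two nodes consists of two directed paths that start at a common top node, are otherwise disjoint, and end at the two given nodes. One of the paths may have length zero.

**Proposition 1.** Suppose that every conditional probability of zero in a count network is at least $\zeta\in(0,1)$. Then, for disjoint $U,V$,

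$$
|P(x_U,x_V)-P(x_U)P(x_V)|\le\sum_{i\in U,\ j\in V}\ \sum_{\text{treks between }i\text{ and }j}(1-\zeta)^{\text{number of edges}} .
$$

Assumption 2 therefore holds, with suitable $B,\theta$ independent of $p$, if the skeleton is a forest or if the maximum in-degree $d$ satisfies $d(1-\zeta)<1$.

*Proof.* We use a percolation coupling of the kind introduced by van den Berg and Maes (1994). Generate the network from independent uniform variables $\xi_h$, so that $\xi_h\le\zeta$ forces $X_h=0$. Call $h$ open if $\xi_h>\zeta$. Let $\mathcal C(U;\xi)$ consist of $U$ and all nodes reached from it by repeatedly passing from an open node to its parents. This exploration examines only the uniforms in $\mathcal C(U;\xi)$, and these uniforms determine $X_U$.

Let $\xi'$ be an independent copy of $\xi$. Define $\xi''$ to equal $\xi$ on $\mathcal C(U;\xi)$ and $\xi'$ elsewhere. The event $\{\mathcal C(U;\xi)=S\}$ depends only on $\xi_S$, so $\xi''$ is again a vector of independent uniforms. We always have $X_U(\xi'')=X_U(\xi)$. If $\mathcal C(U;\xi)$ and $\mathcal C(V;\xi')$ are disjoint, we also have $X_V(\xi'')=X_V(\xi')$. The left side of the claimed inequality is thus at most the probability that these two sets intersect.

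If they intersect, take exploration paths from $U$ and from $V$ to a common node. Cut both at the first node of the former that lies on the latter. The result is a trek whose non-top nodes are open under $\xi$ on the $U$ side and under $\xi'$ on the $V$ side. For a given trek with $r$ edges, this has probability $(1-\zeta)^r$. A union bound proves the inequality.

In a forest there is at most one trek between two nodes. With maximum in-degree $d$, there are at most $(r+1)d^r$ treks with $r$ edges between them. Summing over $r\ge\mathrm{dist}(U,V)$ proves the final assertion. ∎

For ZIP networks with bounded intercepts, a suitable $\zeta$ exists whenever all $\alpha_{ji}\ge0$ or all $\beta_{ji}\le0$. For the Poisson networks of Theorem 4, one may take $\zeta=e^{-1}$.
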